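# RESTARTS OF THE GENERALIZED NEWTON PATH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be the sum of a strictly convex quadratic function of $m$ variables and $n$ "plus-squared" terms. In the gradient space, the generalized Newton path of $f$ is a line segment. We allow any polygon with $L$ links in its place, which amounts to $L-1$ restarts with modified linear terms. With $n+1$ links, a path of at most $n+1$ steps always exists. For $n\ge 12L$ we construct functions for which every path with $L$ links, from every starting point at distance at least one from the minimizer, has at least $2^{n/(6L)-2}$ steps. In terms of a condition number $\kappa$ of $f$, one random restart gives an expected number of $O(n^2\sqrt{m\kappa}\,\log(2mn\kappa))$ steps. Among bounds that are polynomial in $m$ and $n$, the exponent $1/2$ of $\kappa$ cannot be lowered even by $m/\log^3 m$ optimally chosen links. A related construction gives polytopes with $O(Ld)$ facets on which every concatenation of $L$ shadow paths from a given facet to the optimal vertex has at least $2^d$ edges.

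**Key words:** *piecewise quadratic function, generalized Newton path, restart, parametric linear program*

**Mathematics Subject Classification:** *90C05, 90C20, 90C60*

---

## 1 Introduction

We study the minimization of

$$f(y)=b^Ty+\frac12y^THy+\frac12\sum_{i=1}^n\big((a_i^Ty-\gamma_i)^+\big)^2,\qquad y\in\mathbb R^m, \tag{1}$$

where $H\succ0$ and all $a_i\neq0$. Hauk and Jarre [9] arrive at such functions from linear programs. They minimize $f$ along the generalized Newton path, on which $\nabla f$ moves straight from $\nabla f(y^0)$ to zero. A new step begins whenever the path meets a hyperplane $a_i^Ty=\gamma_i$. They bound the number of steps by $2^n$, give an example with $n+n^2/4$ steps, and ask for a polynomial bound.

They also point out that the straight line from $y^0$ to the minimizer crosses at most $n$ hyperplanes. In the gradient space this line is a polygon with at most $n+1$ links. So a short path always exists if the gradient may change its direction often enough. We ask how often is enough.

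For one unfavorable line, exponential lower bounds are known in many related settings. They were given by Murty [12] for parametric linear programs, by Fathi [6] for symmetric positive definite complementarity problems, and by Gärtner, Jaggi and Maria [8] and Mairal and Yu [11] for regularization paths. Black [2] constructed polytopes with two vertices between which every shadow path is exponentially long. The closest result to ours is due to Black and Xue [4]. They give a polytope with $(2d+1)(d+1)+1$ facets and an objective for which the parametric problem has at least $2^{d-1}$ solutions in every linearly independent direction. These statements concern a single line. On the positive side, Dadush and Hähnle [5] join three shadow paths through random intermediate objectives, and bound the expected length in terms of a curvature parameter of the polyhedron; see also [3].

Our results use the condition number $\kappa$ defined below. The lower bounds 1 and 3 hold for all starting points at distance at least one from the minimizer.

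1. For $n\ge12L$, paths with $L$ links may need $2^{n/(6L)-2}$ steps. Hence a polynomial number of steps requires $\Omega(n/\log n)$ links, while $n+1$ links suffice (Theorem 2).
2. From any starting point, two links with a random corner need $O(n^2\sqrt{m\kappa}\log(2mn\kappa))$ steps on average, independently of $b$ and $\gamma$ (Theorem 1).
3. No bound $\mathrm{poly}(m,n)\,\kappa^\alpha$ with $\alpha<1/2$ holds, even with $m/\log^3m$ links (Theorem 3).
4. There are polytopes with $O(Ld)$ facets on which $L$ shadow paths need $2^d$ edges to lead from a given facet to the optimal vertex (Theorem 4).

The basic building block is the folding that underlies the Klee–Minty cube [10] and its large shadows [7]; compare also [1]. Enlarging a set of bad directions by a linear distortion, and covering all directions by several distorted copies, is the method of [4]. Here we add terms that let a large vector of any direction drive the folding. Two copies per link then suffice, and with more copies the distortion can be kept as small as Theorem 1 permits, up to polynomial factors.

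### Notation

We write $\alpha^+=\max\{0,\alpha\}$ and $\log=\log_2$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$. The matrix $A$ has the columns $a_i$, and

$$\kappa:=1+\|H^{-1/2}A\|^2 .$$

For $J\subset\{1,\dots,n\}$, the cell $\mathcal P_J$ consists of all $y$ with $a_i^Ty\ge\gamma_i$ for $i\in J$ and $a_i^Ty\le\gamma_i$ for $i\notin J$. On this cell,

$$\nabla f(y)=H_Jy+b_J,\qquad H_J:=H+\sum_{j\in J}a_ja_j^T,\qquad b_J:=b-\sum_{j\in J}\gamma_ja_j .$$

The map $Y:=(\nabla f)^{-1}$ is continuous, and it is affine on each dual cell $\tilde{\mathcal P}_J:=\nabla f(\mathcal P_J)$. The minimizer of $f$ is $y^*=Y(0)$. If $H=I$, then $I\preceq H_J\preceq\kappa I$ and $\|Y(v)-y^*\|\le\|v\|$.

## 2 Newton Paths with Restarts

**Definition 1** *A path with $L$ links starting at $y^0$ is the image under $Y$ of a polygon with corners $v^0=\nabla f(y^0),v^1,\dots,v^L=0$. Each link $[v^{\nu-1},v^\nu]$ is cut into as few segments as possible, each contained in one dual cell. These segments are the steps of the path.*

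Corners may coincide, so paths with fewer links are included. The $\nu$-th link is the generalized Newton path for $f(y)-(v^\nu)^Ty$, started where the previous link ended. If it crosses the hyperplanes one at a time, its steps are the iterations of Algorithm 1 in [9]. We do not need this assumption.

### 2.1 The Two Extreme Cases

Part (a) below is the observation from [9] mentioned above. Part (b) adapts the familiar doubling argument, see [11, 12], and is included for comparison.

**Proposition 1** *(a) From every starting point there is a path with at most $n+1$ links and at most $n+1$ steps.*

*(b) For each $n$ there is a function (1) with $m=n+1$ and $\kappa<2$ that has a path with one link and $2^n$ steps.*

**Proof.** (a) The hyperplanes cut $[y^0,y^*]$ into at most $n+1$ pieces, and $\nabla f$ is affine on each of them.

(b) We construct $f$ with $H=I$ and $\sum_i\|a_i\|^2<1$, a vector $v^0$, and an affine function $\ell$ such that $\ell(Y(tv^0))$ changes sign $2^n$ times on $[0,1]$. This requires $2^n$ steps. For $n=0$ take $f=y^2/2$, $v^0=1$ and $\ell=y-1/2$.

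Given $f,v^0,\ell$, pass to the function

$$f(y)+\tfrac12\eta^2+\tfrac\epsilon2\big((\ell(y)-\eta)^+\big)^2$$

and the vector $(v^0,0)$. On the new path, $\eta=\frac{\epsilon}{1+\epsilon}\ell(y)^+$. As $\epsilon\to0$, the $y$-part of this path tends to the old path, so the sign changes of $\ell$ persist for small $\epsilon>0$. The affine function $2(1+1/\epsilon)\eta-\ell(y)-\epsilon'$ equals $|\ell(y)|-\epsilon'$ on the new path. For small $\epsilon'>0$ it changes sign twice as often. $\square$

### 2.2 One Random Restart

By Proposition 1(b), a small condition number does not make a single link short. With two links it does.

**Algorithm 1 (One random restart)**

1. *Given $y^0\ne y^*$, set $v^0:=\nabla f(y^0)$.*
2. *Draw $v^1$ uniformly from $\{v\mid\|H^{-1/2}v\|\le m\|H^{-1/2}v^0\|\}$.*
3. *Follow the path with the corners $v^0,v^1,0$.*

The substitution $y\mapsto H^{1/2}y$ changes neither $\kappa$ nor the number of steps, so we assume $H=I$. For $\xi\neq0$ let $Z(\xi)$ be the number of pairs $(i,t)$ with $t>0$ and $a_i^TY(t\xi)=\gamma_i$. A link contained in the ray $\{t\xi\mid t\ge0\}$ has at most $1+Z(\xi)$ steps.

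**Lemma 1** *If the direction of $\xi$ is uniformly distributed, then $\mathbb E\,Z(\xi)\le2n^2\sqrt{m\kappa}\,\ln(4mn\kappa^2)$.*

**Proof.** After a translation, $y^*=0$. Let $\xi$ be standard Gaussian. The event $\mathcal E=\{\|\xi\|^2\le2m\}$ has probability at least $1/2$ and is independent of the direction of $\xi$. Hence $\mathbb E Z\le2\,\mathbb E[Z1_{\mathcal E}]$.

Fix $i$ and put $a=a_i/\|a_i\|$ and $\bar\gamma=\gamma_i/\|a_i\|$. Write $\xi=\xi'+sa$ with $\xi'\perp a$, and condition on $\xi'$. For $t>0$, the function $s\mapsto a^TY(t\xi'+tsa)$ is piecewise linear with slopes at least $t/\kappa$. It therefore takes the value $\bar\gamma$ at exactly one point $s(t)$, which depends continuously on $t$. Put $\xi(t)=\xi'+s(t)a$.

The half-line $t>0$ splits into finitely many intervals, on each of which $t\xi(t)$ stays in one dual cell $\tilde{\mathcal P}_J$. There we have $a^TH_J^{-1}(t\xi(t)-b_J)=\bar\gamma$, and differentiation gives

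$$s'(t)=-\frac{a^TH_J^{-1}\xi(t)}{t\,a^TH_J^{-1}a}=-\frac{\bar\gamma+a^TH_J^{-1}b_J}{t^2\,a^TH_J^{-1}a}. \tag{2}$$

In particular, $s(t)$ is constant or strictly monotone on each interval. The finitely many constant values are taken by the random variable $s$ with probability zero. Let $\psi\le0.4$ be the Gaussian density. By a change of variables, the conditional contribution of the index $i$ to $\mathbb E[Z1_{\mathcal E}]$ is

$$\int_{\{t>0\,\mid\,\|\xi(t)\|^2\le2m\}}\psi(s(t))\,|s'(t)|\,dt. \tag{3}$$

We bound the integrand in two ways. The first expression in (2) and the Cauchy–Schwarz inequality for $H_J^{-1}$ give $|s'(t)|\le\sqrt\kappa\,\|\xi(t)\|/t$. So the integrand is at most $\sqrt{m\kappa}/t$.

For the second bound, put $\delta_j=|\gamma_j|/\|a_j\|$ and $y=Y(t\xi(t))\in\mathcal P_J$. Then $\delta_i\le\|y\|\le t\sqrt{2m}$. Let $\delta$ be the largest $\delta_j$ not exceeding $\|y\|$. From $\nabla f(0)=0$ we get

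$$b_J=-\sum_{j\in J}\gamma_j^+a_j-\sum_{j\notin J}(-\gamma_j)^+a_j .$$

Each nonzero term belongs to a hyperplane that meets $[0,y]$, so its norm is $\delta_j\|a_j\|^2\le\kappa\delta$. The second expression in (2) now gives $|s'(t)|\le\kappa(1+n\kappa)\delta/t^2$. Thus the integrand is at most $n\kappa^2\delta_j/t^2$ for some $j$ with $\delta_j\le t\sqrt{2m}$.

It follows that (3) is at most

$$\sum_{j:\ \delta_j>0}\ \int_{\delta_j/\sqrt{2m}}^\infty\min\Big\{\frac{\sqrt{m\kappa}}t,\frac{n\kappa^2\delta_j}{t^2}\Big\}dt\le n\Big(\sqrt{m\kappa}\,\ln(\sqrt{2m}\,n\kappa^2)+1\Big),$$

where each integral was split at $t=n\kappa^2\delta_j$. The right-hand side is at most $n\sqrt{m\kappa}\ln(4mn\kappa^2)$. Summation over $i$ completes the proof. $\square$

Lemma 1 applies directly to the second link of Algorithm 1. For the first link we apply it to $f(y)-(v^0)^Ty$ and the direction $v^1-v^0$. The density of this vector is at most $(1+1/m)^m<3$ times the uniform density on the ball of radius $(m+1)\|v^0\|$ around zero. So the bound of Lemma 1 increases by a factor of at most three. Adding both contributions gives our first theorem.

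**Theorem 1** *For every function (1) and every starting point $y^0\neq y^*$, the expected number of steps of Algorithm 1 is at most*

$$2+8n^2\sqrt{m\kappa}\,\ln(4mn\kappa^2).$$

## 3 Functions for Which Restarts Do Not Help

### 3.1 A Folding System

Let $d\ge1$ and $m\ge2(d+1)$. We split $u\in\mathbb R^m$ into $x=(x_0,\dots,x_d)$ and $p=(p_1,\dots,p_q)$, where $q=m-d-1$, and abbreviate $p_0:=-\sum_{i=1}^qp_i$. Put

$$T:=2d+4,\qquad \Delta_l:=(d+1-l)2^{1-l},\qquad I_l:=[T-\Delta_l,\,T]\qquad(0\le l\le d).$$

Then $I_0=[2,T]$ and $\Delta_l=\Delta_{l-1}/2-2^{1-l}$. Let $\mu_l$ be the midpoint of $I_{l-1}$, and let $c_0:=2$ and $c_l:=2^{-l}$ for $1\le l\le d$. We use the affine functions

$$\begin{aligned}
g_{l,\sigma}(u)&:=x_l-T+\sigma(x_{l-1}-\mu_l)&&(1\le l\le d,\ \sigma=\pm1),\\
s_i(u)&:=p_i-c^Tx-1&&(0\le i\le q),
\end{aligned}$$

and we write $g_l:=\max_\sigma g_{l,\sigma}=x_l-T+|x_{l-1}-\mu_l|$.

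The equation $g_l=0$ folds the interval $I_{l-1}$ at its midpoint. The first lemma shows that approximate folding is enough to make a curve long.

**Lemma 2** *Let $u(t)$ be a continuous piecewise affine curve on which $x_0$ runs from $2$ to $T$. If*

$$0\le g_l(u(t))\le2^{1-l}\qquad(1\le l\le d) \tag{4}$$

*holds on the whole curve, then it has at least $2^d$ affine pieces.*

**Proof.** Call a parameter interval an $l$-sweep if, at its two ends, $x_l$ takes the two end values of $I_l$. The whole curve is a $0$-sweep. At both ends of an $(l-1)$-sweep, (4) gives

$$x_l\le T-\Delta_{l-1}/2+2^{1-l}=T-\Delta_l .$$

At some point in between, $x_{l-1}=\mu_l$, and there $x_l\ge T$. So each $(l-1)$-sweep contains a rising $l$-sweep followed by a falling one. By induction there are $2^d$ successive $d$-sweeps that rise and fall alternately. Hence $x_d(t)$ has at least $2^d$ linear pieces. $\square$

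The functions $s_i$ force $c^Tx$ to grow when $p$ is large in any direction. The next lemma shows that this pressure reaches all $d$ folds, unless there is a sizable external force on $x$.

**Lemma 3** *Let $\lambda_0,\lambda_{l,\sigma},\pi_i\ge0$ be numbers. Put $\lambda_l=\sum_\sigma\lambda_{l,\sigma}$ for $l\geq 1$, $\pi=\sum_i\pi_i$, and*

$$e=\nabla_x\Big(\lambda_0x_0+\sum_{l,\sigma}\lambda_{l,\sigma}g_{l,\sigma}+\sum_i\pi_is_i\Big),\qquad E=\|e\|_1 .$$

*Then*

$$|\lambda_l-c_l\pi|\le(2^{-l}-2^{-d})\pi+E\qquad(0\le l\le d). \tag{5}$$

*If $E<2^{-d}\lambda_0/4$, then $\pi<\lambda_0$ and $0<\lambda_l<2^{1-l}\lambda_0$ for $1\le l\le d$.*

**Proof.** With $\lambda_{d+1,\sigma}:=0$ we have $e_l=\lambda_l+\sum_\sigma\sigma\lambda_{l+1,\sigma}-c_l\pi$. Hence $|\lambda_l-c_l\pi|\le\lambda_{l+1}+|e_l|$. Downward induction gives

$$|\lambda_l-c_l\pi|\le\pi\sum_{i>l}c_i+\sum_{i\ge l}|e_i|,$$

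which implies (5).

Now let $E<2^{-d}\lambda_0/4$. By (5), $3\pi\ge\lambda_0-E>3\lambda_0/4$, and therefore $E<2^{-d}\pi$. So (5) yields $|\lambda_l-c_l\pi|<2^{-l}\pi$. For $l=0$ this gives $\pi<\lambda_0$, and for $l\ge1$ it gives $0<\lambda_l<2^{1-l}\pi$. $\square$

We now define

$$h(u):=\frac12\Big[\Big(\frac{(x_0-1)^+}{T}\Big)^2+\sum_{l,\sigma}\big(g_{l,\sigma}(u)^+\big)^2+\sum_i\big(s_i(u)^+\big)^2\Big].$$

This function has $m+d+1$ plus-squared terms. The gradient of each underlying affine function has squared norm at most $m+3$. At $u=0$, the functions $x_0-1$, $g_{l,\sigma}$ and $s_i$ are all at most $-2^{-d}$. Hence

$$\nabla h(u)=0\qquad\text{for }\|u\|\le2^{-d}/m. \tag{6}$$

At any point $u$, Lemma 3 applies with

$$\lambda_0=(x_0-1)^+/T^2,\qquad\lambda_{l,\sigma}=g_{l,\sigma}(u)^+,\qquad\pi_i=s_i(u)^+,\qquad E=\|\nabla_xh(u)\|_1. \tag{7}$$

**Lemma 4** *With the values (7) and $S:=1+\pi+E$, we have $\|(2^{-d}x,\,p)\|\le30mT^2S$.*

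**Proof.** By (5), $\lambda_0\le3\pi+E$ and $\lambda_l\le\pi+E$ for $l\ge1$. Since $x_0\le1+T^2\lambda_0$ and $x_l\le T+\lambda_l$, all components of $x$ are at most $3T^2S$. Thus $c^Tx\le9T^2S$.

From $s_i\le\pi$ we get $p_i\le c^Tx+S\le10T^2S$ for $0\le i\le q$. The numbers $p_0,\dots,p_q$ sum to zero. This implies both $\|p\|\le2\sum_{i=0}^qp_i^+\le20mT^2S$ and $c^Tx\ge-S$. The last inequality gives $c_lx_l\ge-10T^2S$. As $c_l\ge2^{-d}$, we obtain $2^{-d}|x_l|\le10T^2S$ for all $l$. $\square$

### 3.2 Nested Copies of the Folding System

Let integers $d,L\ge1$ and $k\ge r\ge2$ be given, and put

$$m:=k(d+1),\qquad n:=rL(m+d+1).$$

Then $n\ge6(d+1)\ge12$, and both $m$ and $T$ are at most $n/2$. Let $\rho\ge2$ be an integer such that

$$Q:=\rho^{r-1}\ge2^dn^9, \tag{8}$$

and put $K:=\rho^r$.

We divide the coordinates of $\mathbb R^m$ into $k$ blocks of length $d+1$. The construction has $rL$ stages, and stage $j$ owns the block whose number is congruent to $j$ modulo $k$. Let $h_j$ be the function $h$ with this block in the role of $x$ and all other coordinates in the role of $p$.

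Let $D_0=I$. The diagonal matrix $D_j$ arises from $D_{j-1}$ by multiplying the entries in the block of stage $j$ by $K$. Put $\Gamma:=\|D_{rL}\|=K^{\lceil rL/k\rceil}$ and $R_j:=\Gamma^{5j}$, and define

$$f_j(y):=\frac12\|y\|^2+\sum_{i=1}^jR_i^2\,h_i(D_iy/R_i),\qquad f:=f_{rL}. \tag{9}$$

The function $f$ has the form (1) with $n$ terms, $H=I$, $b=0$ and all $\gamma_i>0$. Its minimizer is zero, and

$$K^2\le\kappa\le1+n(m+3)\Gamma^2\le n^2\Gamma^2. \tag{10}$$

For $i\le j$ we have $\|D_iD_j^{-1}\|\le1$. So the gradient of $z\mapsto f_j(D_j^{-1}z)$, which vanishes at zero, has Lipschitz constant at most $1+n(m+3)\le n^2$. Thus

$$\|D_j^{-1}\nabla f_j(y)\|\le n^2\|D_jy\|\qquad(0\le j\le rL). \tag{11}$$

**Proposition 2** *For the function (9), every path with $L$ links that starts at a point with $\|y^0\|>\Gamma^3R_{rL}$ has at least $2^d$ steps.*

**Proof.** *Choice of a link.* Number the corners from the origin outwards as $\bar v^0=0,\dots,\bar v^L=\nabla f(y^0)$. The inequality $\|\bar v^\nu\|\le\Gamma^3R_{r\nu}$ holds for $\nu=0$. It fails for $\nu=L$, because $\|\nabla f(y^0)\|\ge\|y^0\|$. Hence there are an index $\nu<L$ and a link $v(t)=v'+tv''$, $0\le t\le1$, with

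$$\|v(0)\|\le\Gamma^3R_{r\nu},\qquad\|v(1)\|>\Gamma^3R_{r\nu+r}. \tag{12}$$

*Choice of a stage.* We claim that for one of the stages $j\in\{r\nu+1,\dots,r\nu+r\}$, the vector $w:=D_j^{-1}v''/R_j$ satisfies

$$\|w_x\|\le\|w_p\|/Q. \tag{13}$$

Here and below, the subscripts $x$ and $p$ refer to the splitting of stage $j$.

These $r$ stages own distinct blocks, since $r\le k$. Let $\omega_1,\dots,\omega_r$ be the norms of the corresponding blocks of $D_{r\nu}^{-1}v''$.

- If $\omega_i\le\rho\,\omega_{i+1}$ for some $i<r$, take $j=r\nu+i$. Then $R_j\|w_x\|=\omega_i/K\le\omega_{i+1}/Q$ and $R_j\|w_p\|\ge\omega_{i+1}$.
- Otherwise $\omega_r\le\omega_1/Q$, and we take $j=r\nu+r$. Then $R_j\|w_x\|=\omega_r/K$ and $R_j\|w_p\|\ge\omega_1/K$.

In both cases (13) holds.

*The force on the block of stage $j$.* We first omit the later stages and define $y(t)$ by $\nabla f_j(y(t))=v(t)$. Put $u=(x,p)=D_jy/R_j$. Then

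$$\nabla h_j(u)+G=w'+tw,\qquad G:=D_j^{-1}\nabla f_{j-1}(y)/R_j,\qquad w':=D_j^{-1}v'/R_j. \tag{14}$$

By (12), $\|w'\|\le\Gamma^{-2}\le1/Q$. We use the quantities (7) and $S=1+\pi+E$ at the point $u$. By (11), Lemma 4 and $K\ge2^d$,

$$\|(KG_x,G_p)\|\le n^2\,\frac{\|D_{j-1}y\|}{R_j},\qquad\frac{\|D_{j-1}y\|}{R_j}=\|(x/K,\,p)\|\le4n^3S. \tag{15}$$

Since $\|\nabla_ph_j\|\le n\pi$, the $p$-part of (14) gives

$$\|tw_p\|\le n\pi+4n^5S+1\le5n^5S .$$

The $x$-part of (14), together with (13) and (15), now gives

$$\|\nabla_xh_j\|\le\|tw_x\|+\|w'\|+\|G_x\|\le\frac{5n^5S+1+4n^5S}{Q}\le\frac{10n^5S}Q .$$

Using $d+1\le n/6$, (8) and $n\ge12$, we conclude that

$$E\le\frac{2n^6S}{Q}\le\frac{2^{-d}S}{6n^2}.$$

Suppose that $x_0\le T$. Then $\lambda_0\le1$, and (5) gives $\pi\le1+E$. Therefore $S\le2+2E\le2+S/3$, that is, $S\le3$. With (15) we have shown that

$$x_0(t)\le T\quad\Longrightarrow\quad E\le\frac{2^{-d}}{2n^2}\quad\text{and}\quad\|y(t)\|\le n^4R_j. \tag{16}$$

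*The link passes through stage $j$.* At $t=0$ we have $\|y\|\le\|v'\|\le\Gamma^{-2}R_j$. So $\|u\|\le1/\Gamma$ and $x_0(0)<2$. If $x_0(1)\le T$, then (11) and (16) would give $\|v(1)\|\le n^6\Gamma^2R_j\le\Gamma^3R_j$, contrary to (12). Hence there is an interval $[t',t'']\subset[0,1]$ on which $x_0$ runs from $2$ to $T$ and stays in $[2,T]$.

On this interval, (16) gives

$$\|D_iy\|/R_i\le n^4\Gamma^{-4}\le2^{-d}/m\qquad\text{for all }i>j .$$

By (6), the later stages do not contribute to the gradient. So $y(t)=Y(v(t))$ on $[t',t'']$, and this curve is part of the given path.

On the same interval we have $4/n^2\le T^{-2}\le\lambda_0\le1$, so (16) implies $E<2^{-d}\lambda_0/4$. Lemma 3 gives $0<\lambda_l<2^{1-l}$, and hence $0<g_l\le\lambda_l<2^{1-l}$. Thus (4) holds. Since $u(t)$ is affine on each step, Lemma 2 shows that the link has at least $2^d$ steps. $\square$

### 3.3 Two Choices of the Parameters

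Replacing $f(y)$ with $\beta^{-2}f(\beta y)$ divides all $\gamma_i$ by $\beta$ and leaves $H$, $A$ and $\kappa$ unchanged. For $\beta=2\Gamma^3R_{rL}$, the conclusion of Proposition 2 then holds for all $\|y^0\|\ge1$. The radius one is only a normalization. Some neighborhood of the minimizer must be excluded, because one step suffices from any cell containing $y^*$.

**Theorem 2** *Let $n\ge12L$. There is a function (1) with at most $n$ terms, in at most $n/(3L)$ variables, for which every path with $L$ links and $\|y^0-y^*\|\ge1$ has at least*

$$2^{\,n/(6L)-2}$$

*steps. Its data are rational, with encoding length polynomial in $n$.*

**Proof.** Take $k=r=2$ and $d=\lfloor n/(6L)\rfloor-1$, and choose $\rho$ so that equality holds in (8). The function (9) has $2(d+1)$ variables and $6L(d+1)\le n$ terms. The logarithms of $K$, $\Gamma$ and all $R_j$ are polynomial in $n$. Rescale and apply Proposition 2. $\square$

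Consequently, a guarantee of $n^C$ steps requires $L\ge n/(6C\log n+12)$ links. This remains true if the corners, and the starting point outside the unit ball, are chosen with full knowledge of the minimizer. By Proposition 1(a), this number of links is optimal up to a factor of order $\log n$.

In Theorem 2 each block is rescaled $L$ times, which makes $\kappa$ large. If each stage has a block of its own, then $\kappa$ is nearly as small as Theorem 1 allows.

**Theorem 3** *Let $L\ge1$ and $d\ge\max\{1,\log L\}$ be integers. There is a function (1) with $m=O(Ld^2)$, $n=O(L^2d^3)$ and $\kappa\ge4^d$ for which every path with $L$ links and $\|y^0-y^*\|\ge1$ has at least*

$$2^d\ \ge\ \frac{\sqrt\kappa}{4n^{10}}$$

*steps.*

*In particular, let $0\le\alpha<1/2$ and let $P$ be a polynomial. There are functions (1) with arbitrarily large $m$ for which every path with at most $m/\log^3m$ links and $\|y^0-y^*\|\ge1$ has more than $P(m,n)\kappa^\alpha$ steps.*

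**Proof.** Take $k=rL$ and $\rho=2$. Then $m=rL(d+1)$, $n=rL(rL+1)(d+1)$ and $\Gamma=K=2^r$. Let $r\ge2$ be the least integer for which (8) holds. Since $L\le2^d$, we have $r=O(d)$.

Condition (8) fails for $r-1$, and $n$ increases with $r$. Hence $2^{r-2}<2^dn^9$. By (10), $2^d\le\sqrt\kappa\le4n^{10}2^d$. The first assertion follows from Proposition 2 after rescaling.

For the second assertion let $L\to\infty$ and $d=\lceil(\log L)^{5/4}\rceil$. Then $L\le m=O(L(\log L)^{5/2})$, so $m/\log^3m\le L$ for large $L$. Moreover,

$$2^d/\kappa^\alpha\ge2^{(1-2\alpha)d}/(4n^{10}).$$

The right-hand side grows faster than any power of $L$, whereas $m$ and $n$ are polynomial in $L$. $\square$

**Remark 1** *The lower bounds carry over to the primal-dual function $f^{(P),(D)}$ of [9]. For the function (9), $2f$ is the sum of the squared violations of the system $a_i^Ty\le\gamma_i$ $(1\le i\le n)$, $\pm y_l\le0$ $(1\le l\le m)$. Take this system, with zero objective, as the dual program. Then $f^{(P),(D)}(z,y)$ is the sum of $2f(y)$ and a function of $z$ alone. If its gradient follows a polygon with $L$ links to zero, then $y$ follows a path with $L$ links for $f$. So the bounds apply whenever $\|y^0\|\ge1$. This linear program is degenerate, and we do not claim the same for nondegenerate programs.*

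## 4 Restarts for Parametric Linear Programs

In [9], the Newton path of an implicit function derived from the augmented Lagrangian is related to a parametric linear program with objective $c+tz$. In that setting, a restart is a change of the plane spanned by the objectives.

**Definition 2** *A polygonal curve in a full-dimensional polytope $\mathcal Q$ is a shadow path if there is a two-dimensional space $W$ of linear functions such that each point of the curve minimizes some nonzero member of $W$ over $\mathcal Q$.*

This includes the edge paths of the parametric simplex method.

### 4.1 A Polyhedral Folding Function

Let $m=2(d+1)$. With the notation of Section 3.1, put

$$\chi(u):=\max\{0,\ \max_{l,\sigma}g_{l,\sigma}(u),\ \max_is_i(u)\},\qquad\hat h(u):=x_0+3\chi(u).$$

The function $\hat h$ is a maximum of $3(d+1)$ affine functions, and $\hat h(0)=0$.

**Lemma 5** *The sublevel sets of $\hat h$ are bounded. Every $w\in\partial\hat h(u)$ satisfies $\|w_p\|_1\le3(d+1)$. If also $\|w_x\|_1<2^{-d}/4$, then $\hat h(u)=x_0$ and $g_l(u)=0$ for all $l$.*

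**Proof.** We have $x_l\le T+\chi$ for $l\ge1$. Averaging the inequalities $s_i\le\chi$ gives $c^Tx\ge-1-\chi$. Hence $2x_0\ge-T-1-2\chi$, and so $\hat h\ge2\chi-(T+1)/2$. On a sublevel set, $\chi$ is therefore bounded, all $x_l$ are bounded above, and $c^Tx$ is bounded below. Thus $x$ is bounded. The numbers $p_0,\dots,p_q$ are at most $c^Tx+1+\chi$ and sum to zero, so they are bounded as well.

A subgradient is the gradient of $x_0+\sum\lambda_{l,\sigma}g_{l,\sigma}+\sum\pi_is_i$, with nonnegative weights of sum at most $3$. A weight can be positive only if its function attains the value $\chi(u)$, and the sum equals $3$ if $\chi(u)>0$. The bound on $w_p$ follows.

If $\|w_x\|_1<2^{-d}/4$, then Lemma 3 with $\lambda_0=1$ gives $\pi<1$ and $0<\lambda_l<2^{1-l}$. The weights sum to less than $3$, so $\chi(u)=0$. Since $\lambda_l>0$, we get $g_l(u)=0$. $\square$

### 4.2 The Polytope

We use $2L$ stages, which own the two blocks of $\mathbb R^m$ alternately. Let $\hat h_j$ be $\hat h$ with the block of stage $j$ in the role of $x$. Let $B_j$ multiply this block by $K:=2^{d+4}(d+2)$ and leave the other block unchanged.

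Start with $C_0:=0$ and $F_0(y):=\max\{y_1,\dots,y_m,-\sum_iy_i\}$. This function is positive for $y\neq0$. For $j=1,\dots,2L$ put

$$\eta_j(y):=\hat h_j(B_jy/R_j),\qquad F_j:=\max\{F_{j-1},\ C_j(\eta_j-1)\}.$$

Here $R_j>0$ is chosen so large that $\eta_j<1$ on the bounded sets $\{\eta_i\le T\}$, $1\le i<j$. Then $C_j$ is chosen so large that

- $C_j>(T-1)C_{j-1}$,
- $C_j>F_{j-1}$ on the set $\{\eta_j\le T\}$,
- $C_j\ge KR_j\|v\|_1$ for all subgradients $v$ of $F_0,\dots,F_{j-1}$.

Let $F:=F_{2L}$ and $\theta_j:=(T-1)C_j$. Suppose that $F(y)\le\theta_j$. For $j=0$ this means $y=0$, and for $j\ge1$ it implies $\eta_j(y)\le T$. In both cases $\eta_i(y)<1$ for all $i>j$. Since $F_j\ge0$, and by the second condition on $C_j$, we obtain

$$\begin{aligned}
F(y)\le\theta_j\ &\Longrightarrow\ F=F_j\ \text{ near }y&&(j\ge0),\\
C_j\le F(y)\le\theta_j\ &\Longrightarrow\ F=C_j(\eta_j-1)\ \text{ near }y&&(j\ge1).
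\end{aligned} \tag{17}$$

Consider the linear program of minimizing $\tau$ over the polytope

$$\mathcal Q:=\{(y,\tau)\mid F(y)\le\tau\le\Theta\},\qquad\Theta:=\theta_{2L}+1 .$$

Its unique optimal solution is the nondegenerate vertex $(0,0)$.

**Theorem 4** *For all $d,L\ge1$, the polytope $\mathcal Q\subset\mathbb R^{2d+3}$ has at most $(6L+2)(d+1)+2$ facets. Every curve that consists of $L$ shadow paths and joins the facet $\tau=\Theta$ to the optimal vertex has at least $2^d$ line segments.*

**Proof.** The function $F$ is a maximum of $m+1+6L(d+1)$ affine functions, which gives the number of facets.

Traverse the curve starting from the optimal vertex. As in (12), one of the shadow paths begins at a height $\tau\le\theta_{2\nu}$ and ends at a height $\tau>\theta_{2\nu+2}$, for some $\nu<L$. Let $W$ be its space of objectives.

Suppose that a point with $\tau<\Theta$ minimizes a nonzero function $\alpha\tau-v^Ty$ over $\mathcal Q$. Then it also minimizes this function over the epigraph of $F$. Hence $\alpha>0$, $\tau=F(y)$ and $v/\alpha\in\partial F(y)$.

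Applied to the initial point of the shadow path, this shows that the members of $W$ with $\alpha=1$ form a line of functions $\tau-(v'+tv'')^Ty$, $t\in\mathbb R$. By (17), we may take for $v'$ a subgradient of $F_{2\nu}$. Every point of the shadow path with $\tau<\Theta$ satisfies $\tau=F(y)$ and $v'+tv''\in\partial F(y)$ for some $t$.

Choose $j\in\{2\nu+1,2\nu+2\}$ so that stage $j$ owns a block of $v''$ with the smaller $1$-norm. Put

$$w:=\frac{R_j}{C_j}B_j^{-1}v'',\qquad w':=\frac{R_j}{C_j}B_j^{-1}v' .$$

Then $\|w_x\|_1\le\|w_p\|_1/K$ and $\|w'\|_1\le1/K$.

The shadow path contains an arc on which $\tau$ runs from $C_j$ to $\theta_j$ and stays between these values. At each point of this arc, (17) gives $w'+tw\in\partial\hat h_j(u)$ for $u=B_jy/R_j$ and some $t$. By Lemma 5, $\|tw_p\|_1\le3d+4$. Therefore

$$\|(w'+tw)_x\|_1\le\frac{3d+5}K<\frac{2^{-d}}4 .$$

Lemma 5 now shows that, on the arc, all $g_l$ vanish and $x_0=\eta_j(y)=1+\tau/C_j$. So $x_0$ runs from $2$ to $T$, and Lemma 2 applies. $\square$

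**Remark 2** *For $L=1$, every two-dimensional projection of $\mathcal Q$ with the objective as one coordinate has at least $2^d$ edges, because each of its two sides lifts to a shadow path. This uses at most $8d+10$ facets, compared with the quadratic number in [4]. For general $L$, Theorem 4 shows that a polynomial diameter bound for polytopes with $N$ facets cannot be obtained by joining $o(N/\log N)$ shadow paths.*

## 5 Concluding Remark

Without restarts, the generalized Newton path can have $2^n$ steps for $\kappa<2$. One random restart reduces the expected number to $\sqrt\kappa$, up to a logarithm and a polynomial in $m$ and $n$. In the worst case, further restarts do not improve the exponent as long as there are at most $m/\log^3m$ links. A polynomial number of steps can be guaranteed only when the number of links is within a logarithmic factor of $n$.

Two questions remain open. We do not know whether $L$ links always permit a path with $\mathrm{poly}(n)\,2^{O(n/L)}$ steps, which would match Theorem 2. We also do not know the best exponent of $\kappa$ when the number of links lies between $m$ and $n/\log n$. Our results concern methods that follow the path through every cell. They do not cover the variant with exact line search that is used in the experiments of [9].
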